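# A universal trade-off between quantum information and error, and an infinite quantum-classical separation for a total function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within six bits, how the quantum information complexity of every Boolean function depends on the allowed error. For interactive, entanglement-assisted protocols, the distribution-independent complexity at worst-case error $\epsilon\le 1/2$ is $1-2\sqrt{\epsilon(1-\epsilon)}$ times the complexity at zero error, up to this additive constant. No such law holds classically. As a consequence, we obtain total Boolean functions on $n$-bit inputs whose zero-error information complexity is below 400 bits quantumly and at least $n/4$ bits classically. In the limit of many instances, with bounded overall error, these functions cost $O(1)$ qubits per instance without entanglement, but $\Omega(n)$ classical bits per instance. We also give two exclusion-type relations that separate quantum information from interactive quantum communication. The first has a gap of $2^{-\Omega(n)}$ versus $\Omega(n)$ at zero error, even with entanglement. The second has a gap of $1$ versus $\Omega(n)$ at bounded error without entanglement, where $n$ is the length of Alice's input.

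## I. Introduction

The communication complexity of a task is the number of bits or qubits that two players must exchange to accomplish it. Its information complexity is the amount of information about their inputs that the messages must carry. Two basic questions are how far apart these quantities can be, and how much quantum resources can reduce them.

Perry, Jain, and Oppenheim (PJO) [1] found that at zero error the quantum advantage in information can be infinite. In their one-way exclusion game, a quantum message can reveal $o(1)$ bits while every classical message reveals nearly all $n$ input bits. Liu, Perry, Zhu, Koh, and Aaronson [2] showed that the quantum message must nevertheless contain $\Omega(\log n)$ qubits. They asked how large the gap between quantum information and communication can be with bounded error, with entanglement, or with interaction.

The exclusion game is a special task. It is a relation with exponentially many correct answers, and it becomes classically easy once Bob may name one of his positions. It therefore leaves open whether an infinite quantum advantage can occur for an ordinary function under unrestricted interaction. For functions, the quantum-classical separations known to us are at most exponential. They include the separation in information complexity for a partial function [3] and the recent separations in communication for total functions [4].

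In this paper we show that an infinite advantage does occur, and that it follows from a general law. Let $\bar Q_{IC}(f,\epsilon)$ be the distribution-independent quantum information complexity of $f$ with worst-case error $\epsilon$, in the interactive model of Touchette [5–7]. Our main result is that, for every total or partial Boolean function and every $\epsilon\in[0,1/2]$,

$$\bar Q_{IC}(f,\epsilon)=\Big(1-2\sqrt{\epsilon(1-\epsilon)}\Big)\,\bar Q_{IC}(f,0)\ \pm\ 6. \tag{1}$$

Thus one number determines the whole trade-off between information and error, and certainty costs only a constant factor more than error $1/3$. The standard error reduction for this measure loses a factor $\log(1/\epsilon)$ [6], and so gives nothing at zero error. The classical trade-off was studied by Dagan, Filmus, Hatami, and Li [8], whose bounds have constants that depend on the function.

By Eq. (1), any Boolean function with a constant-cost randomized protocol has constant zero-error quantum information complexity. We apply this to a point-line incidence problem and prove that its classical zero-error information complexity is linear. The table lists this separation and the others that we prove. All lower bounds hold against interactive protocols.

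| Task | Error | Upper bound | Lower bound |
|---|---|---|---|
| Total Boolean function | zero | quantum information $<400$ | classical information $\ge n/4$ |
| Same function, $k\to\infty$ instances | $1/3$ overall | $O(1)$ qubits per instance | $\Omega(n)$ classical bits per instance |
| Inner product exclusion | zero | quantum information $2^{-\Omega(n)}$ | $\Omega(n)$ qubits with entanglement; classical information $\ge n/2$ |
| Stabilizer exclusion | $1/3$ | quantum information $\le 1$ | $\Omega(n)$ qubits without entanglement |

The last two rows address the three settings named in Ref. [2].

Our method draws on several earlier ideas. Running a protocol with small amplitude is the principle of interaction-free measurement [9] and of the low-information protocol for AND analyzed in Ref. [6]. Laurière and Touchette [7] showed that running a zero-error protocol forwards and backwards doubles its information cost. In query complexity, the factor in Eq. (1) appears in the adversary bound [10], queries have been charged by their weight [11], and error reduction without logarithmic overhead is known [12].

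These query results do not transfer directly. Reversing an imperfect protocol runs it on states for which its information cost gives no bound. We avoid this by correcting the imperfect protocol with a nearly optimal *zero-error* protocol for the same function. The unknown zero-error complexity then appears on both sides of an inequality, and we solve for it.

## II. Complexities of communication tasks

Alice receives $x$ and Bob receives $y$, where $(x,y)$ belongs to a finite set of allowed pairs. Bob produces the output. A protocol has error $\epsilon$ if it fails with probability at most $\epsilon$ on every allowed pair. Logarithms are binary, $h$ is the binary entropy, and $S$ is the von Neumann entropy.

A quantum protocol $\Pi$ starts with a finite-dimensional workspace in a fixed pure state, which may be entangled. The players apply local unitaries and exchange registers on a fixed schedule of any finite length. The inputs serve only as controls, which loses no generality [7]. Bob obtains his output by a computational-basis measurement at the end.

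For a distribution $\mu$ on allowed pairs, purify the inputs as

$$\sum_{x,y}\sqrt{\mu(x,y)}\,|x\rangle|y\rangle|xy\rangle_R .$$

The cost of a message $M$ is $I(M:R|B)$, where $B$ is everything that the receiver holds. The information cost $Q^\mu_{IC}(\Pi)$ is the sum of these costs over all messages, and

$$Q_{IC}(\Pi)=\max_\mu Q^\mu_{IC}(\Pi),\qquad \bar Q_{IC}(f,\epsilon)=\inf_{\Pi\text{ of error }\epsilon}Q_{IC}(\Pi).$$

This is the normalization of Ref. [7]. It is twice that of Refs. [5, 6], where the cost is shown to govern amortized communication. For a single message without entanglement it equals the quantity $I(X:M|Y)$ used in Refs. [1, 2]. We need two standard facts.

* **(F1)** Since the global state is pure, the cost of a message is unchanged if we condition on the sender's remaining registers instead of the receiver's.
* **(F2)** A message $M$ costs at most $2S(M)$. It costs at most $S(M)$ if either player holds a copy of it in the computational basis.

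A classical protocol may use public and private coins. Its information cost is

$$C^\mu_{IC}(\Pi)=I(X:\Pi|Y)+I(Y:\Pi|X),$$

where $\Pi$ on the right is the transcript together with the public coins. We define $\bar C_{IC}$ by the same maximum and infimum [13].

We write $\bar C_{CC}$ for public-coin classical communication complexity. We write $\bar Q^*_{CC}$ and $\bar Q_{CC}$ for quantum communication complexity with and without entanglement. Following Ref. [2], a gap of $O(1)$ versus $\omega(1)$ is *infinite*, and a gap of $o(1)$ versus $\omega(1)$ is *doubly infinite*.

## III. Trading quantum information for error

Fix a total or partial Boolean function $f$. Suppose that at some point of a protocol Bob holds a qubit $c$. A *query* applies the phase $(-1)^{c f(x,y)}$ and does nothing else. Its *weight* is the probability that $c$ would be found in the state $|1\rangle$.

The first lemma charges a query according to its weight. The overhead does not depend on the number of rounds in the subroutine.

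**Lemma 1.** *Let $\Pi_0$ be a zero-error protocol for $f$. A query whose weight, averaged over the input distribution, is $p$ can be implemented exactly at information cost at most $2p\,Q_{IC}(\Pi_0)+2h(p)$.*

The second lemma makes a good guess certain using little total weight. For $0<\epsilon\le1/2$, put

$$\sigma=\sqrt{\epsilon(1-\epsilon)},\qquad \kappa=\sqrt{\frac{\epsilon}{1-\epsilon}},\qquad p_j=\epsilon(1+\kappa)^{-j}. \tag{2}$$

Then $\sum_{j\ge1}p_j=\epsilon/\kappa=\sigma$.

**Lemma 2.** *Suppose that the players have run a protocol for $f$ with error $\epsilon$. For every $J\ge1$, Bob can then determine $f(x,y)$ with certainty using local operations and $J+1$ queries. On every allowed input, their weights are at most $\frac12(1+\kappa)^{-J},p_J,\dots,p_1$, respectively.*

Both lemmas are proved in Appendix A. Together they give the main theorem.

**Theorem 3.** *For every total or partial Boolean function $f$ and every $0<\epsilon\le1/2$,*

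$$-2\sigma\log\frac{4e}{\epsilon}\ \le\ \bar Q_{IC}(f,\epsilon)-(1-2\sigma)\,\bar Q_{IC}(f,0)\ \le\ 2h\!\left(\tfrac12-\sigma\right).$$

*In particular, the middle expression lies between $-6$ and $2$.*

*Proof.* Write $I_\epsilon=\bar Q_{IC}(f,\epsilon)$. The number $I_0$ is finite, since Alice can send her input.

For the upper bound, let $p=\frac12-\sigma$. Bob prepares $c$ in the state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, makes one query, and measures $c$ in the Hadamard basis. He errs with probability

$$\tfrac12-\sqrt{p(1-p)}=\tfrac12-\sqrt{\tfrac14-\sigma^2}=\epsilon .$$

Lemma 1 gives $I_\epsilon\le 2pI_0+2h(p)$, as claimed.

For the lower bound, take any protocols $\Pi_\epsilon$ and $\Pi_0$ with errors $\epsilon$ and $0$. Run $\Pi_\epsilon$ and then apply Lemma 2, implementing each query with $\Pi_0$. The resulting protocol has zero error, so its cost is at least $I_0$. All the weights are at most $1/2$, and $h$ is increasing on $[0,1/2]$. Hence Lemma 1 gives, as $J\to\infty$,

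$$I_0\le Q_{IC}(\Pi_\epsilon)+2\sigma\,Q_{IC}(\Pi_0)+2\sum_{j\ge1}h(p_j).$$

Taking the infimum over both protocols yields

$$(1-2\sigma)I_0\le I_\epsilon+2\sum_{j\ge1}h(p_j).$$

We have $h(p)\le p\log(e/p)$ and $\sum_{j\ge1}j(1+\kappa)^{-j}=(1+\kappa)/\kappa^2$. By convexity, $(1+\kappa)\log(1+\kappa)\le2\kappa$ for $\kappa\in[0,1]$. Therefore

$$\sum_{j\ge1}h(p_j)\le\sigma\log\frac e\epsilon+\sigma\,\frac{(1+\kappa)\log(1+\kappa)}{\kappa}\le\sigma\log\frac{4e}{\epsilon}.$$

The last quantity is at most $\frac12\log(4e)+\sqrt\epsilon\log(1/\epsilon)<3$. ∎

Since $(1-2\sqrt2/3)^{-1}<18$, setting $\epsilon=1/3$ and using (F2) gives the following.

**Corollary 4.** *For every total or partial Boolean function $f$,*

$$\bar Q_{IC}(f,0)\le18\big(\bar Q_{IC}(f,\tfrac13)+6\big)\le36\,\bar Q^*_{CC}(f,\tfrac13)+108.$$

Theorem 3 transfers known results between error regimes in both directions. The zero-error value for the inner product of $n$-bit strings [7] gives

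$$\bar Q_{IC}(\mathrm{IP}_n,\epsilon)=\big(1-2\sqrt{\epsilon(1-\epsilon)}\big)\,n\pm O(1)$$

for all $\epsilon\le 1/2$. The bounded-error results for disjointness [6, 14] give $\bar Q_{IC}(\mathrm{DISJ}_n,0)\in\Theta(\sqrt n)$.

## IV. An infinite gap for a total function

We now need a total function that is easy with bounded error but classically hard with zero error. Goh and Hatami constructed point-line incidence problems with constant randomized communication cost, and Adibelli and Tomon extended their construction [15]. We use a version over function fields.

By Garcia and Stichtenoth [16], there are algebraic function fields over $\mathbb F_{256}$ of arbitrarily large genus $\gamma$ with $(15-o(1))\gamma$ rational places. Choose one with at least $12\gamma+1$ rational places, and single out one of them, $\mathfrak p_\infty$. Consider the Riemann-Roch spaces

$$V=\mathcal L(2\gamma\,\mathfrak p_\infty),\qquad W=\mathcal L(4\gamma\,\mathfrak p_\infty).$$

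They have dimensions $\gamma+1$ and $3\gamma+1$. A product of two elements of $V$ lies in $W$, and a nonzero element of $W$ vanishes at no more than $4\gamma$ places other than $\mathfrak p_\infty$.

Alice receives a line $x=(a,b)\in V\times W$, and Bob receives a point $y=(u,v)\in V\times W$. Define

$$\mathrm{PL}_n(x,y)=1\iff v=au+b .$$

This is a total function of two strings of $n=32\gamma+16$ bits.

There is a 16-bit public-coin protocol for $\mathrm{PL}_n$ with error $1/3$. The players choose a random rational place $\mathfrak p\neq\mathfrak p_\infty$. Alice sends $a(\mathfrak p)$ and $b(\mathfrak p)$, and Bob tests whether $au+b-v$ vanishes at $\mathfrak p$.

The incidence graph is regular of degree $D=|V|=2^{n/4+4}$. It has no four-cycle, because two distinct lines over a field share at most one point. Let $\mu_1$ be the uniform distribution on its edges.

Draw $(X,Y)$ from $\mu_1$. Then independently draw a uniform neighbor $X'$ of $Y$ and a uniform neighbor $Y'$ of $X$. Let $\mu_0$ be the law of $(X',Y')$ conditioned on $X'\ne X$ and $Y'\ne Y$. Since there is no four-cycle, $\mu_0$ is supported on zeros of $\mathrm{PL}_n$.

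**Lemma 5.** *Suppose that a classical protocol $\Pi$ outputs 1 with probability at least $\alpha$ under $\mu_1$ and at most $\beta$ under $\mu_0$. Then*

$$C^{\mu_1}_{IC}(\Pi)\ge\alpha\log\frac1{\beta+2/D}-2 .$$

The proof is in Appendix B. Comparing walks of different lengths is also the idea behind Sağlam's lower bound for Hamming distance [17].

**Theorem 6.** *The total Boolean functions $\mathrm{PL}_n$, defined for infinitely many $n$, satisfy*

$$\bar Q_{IC}(\mathrm{PL}_n,0)<400,\qquad \bar C_{IC}(\mathrm{PL}_n,0)\ge n/4,\qquad \bar Q^*_{CC}(\mathrm{PL}_n,0)\in\Omega(n).$$

*Proof.* Implement the public coins of the 16-bit protocol by shared entanglement, and let Alice keep a copy of her message. By (F2), $\bar Q_{IC}(\mathrm{PL}_n,1/3)\le16$. Corollary 4 then bounds the zero-error complexity by $396$.

Lemma 5 with $\alpha=1$ and $\beta=0$ gives $\bar C_{IC}(\mathrm{PL}_n,0)\ge\log D-3>n/4$.

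Setting $a=u=0$ leaves the equality function on $W$, whose matrix has rank $|W|\ge2^{n/2}$. Exact entanglement-assisted communication is at least half the logarithm of the rank, up to an additive constant [18]. ∎

Since $\bar C_{IC}(\mathrm{PL}_n,1/3)\le16$, classical zero-error information complexity is not bounded by any function of its bounded-error counterpart. Thus Theorem 3 has no classical analogue.

## V. Compressing many instances

The separation also has a form that involves only communication and bounded error. Let $f^k$ be the task of computing $f$ on $k$ input pairs. A protocol for $f^k$ fails if any of its $k$ answers is wrong.

**Theorem 7.** *With an implied constant independent of $n$,*

$$\limsup_{k\to\infty}\frac{\bar Q_{CC}(\mathrm{PL}_n^k,1/3)}k\in O(1),\qquad\liminf_{k\to\infty}\frac{\bar C_{CC}(\mathrm{PL}_n^k,1/3)}k\ge\frac n{24}.$$

*The quantum protocols use neither entanglement nor shared randomness.*

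*Proof.* We give the outline here and the full argument in Appendix C. The correction procedure of Sec. III yields a zero-error protocol in which almost every transmitted qubit is very likely to be $|0\rangle$. Parallel runs can then be compressed by discarding strings of high Hamming weight, as in Ref. [2]. Conversely, a classical protocol for $k$ instances yields a test for one instance with false-positive probability $O(1/k)$. Lemma 5 applies to this test. ∎

For one instance of a Boolean function with bounded error and no entanglement, the quantum advantage is at most exponential [19]. Theorem 7 shows that no bound of this kind holds for the cost per instance. The limit in $k$ matters: our classical bound grows as $\min\{\log k,n\}$, so it is linear only for exponentially many instances.

## VI. Doubly infinite gaps with interaction and entanglement

Let $K=2^m\ge4$ and $n=6m$. In *inner product exclusion*, $\mathrm{IPX}_n$, the inputs are $x,y\in\mathbb F_K^6$. Bob must output some $z\in\mathbb F_K$ with $z\ne x\cdot y$. This is an elimination problem in the spirit of Ref. [20].

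**Theorem 8.** *Inner product exclusion has a two-message, zero-error quantum protocol without entanglement whose information cost is $O(n2^{-n/6})$. However,*

$$\bar Q^*_{CC}(\mathrm{IPX}_n,\epsilon)\in\Omega(n)\ \text{ for }0\le\epsilon\le\frac1{2K},\qquad \bar C_{IC}(\mathrm{IPX}_n,0)\ge n/2 .$$

*Proof.* We describe the protocol here and prove the lower bounds in Appendix D.

Put $w=1/(K-1)$. Bob sends $\sqrt{1-w}\,|\bot\rangle+\sqrt w\,|y,0\rangle$ in a register of dimension $1+K^7$. Alice applies the unitary $|y',z\rangle\mapsto|y',z+x\cdot y'\rangle$, which fixes $|\bot\rangle$, and returns the register. Bob erases $y$ from it and holds $|\phi_{x\cdot y}\rangle$, where

$$|\phi_z\rangle=\sqrt{1-w}\,|\bot\rangle+\sqrt w\,|z\rangle .$$

Distinct states in this family have inner product $(K-2)/(K-1)$. So do the states $(K-1)^{-1/2}\sum_{z'\ne z}|z'\rangle$. An isometry therefore maps the first family to the second. Bob applies it and measures, and he never obtains $x\cdot y$.

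Under any input distribution, each message has entropy at most $h(w)+7mw$. By (F2), the total cost is $O(m2^{-m})$. ∎

Thus the gaps of Refs. [1, 2] can both be made doubly infinite against interactive protocols. The subconstant side is exponentially small, and the superconstant side is linear, which is the largest possible order.

## VII. An infinite gap at bounded error

For Boolean functions with entanglement, bounded-error communication is at most exponential in quantum information complexity [6]. Without entanglement, certain ensembles of messages cannot be compressed to their information content [21]. That does not exclude a different, cheaper protocol for the task. Relations in which both players answer can also require linear communication without entanglement and none with it [22]. We give an infinite gap in the model of Ref. [2], where only Bob answers and the low-information protocol is one unentangled message.

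In *stabilizer exclusion*, Alice receives a signed nonidentity Pauli operator $P$ on $m$ qubits, described by $n=2m+1$ bits. Bob receives a maximal commuting set $L$ of unsigned nonidentity Pauli operators, with the promise that $P\in\pm L$. He must name a vector $\psi$ of the joint eigenbasis of $L$, and he loses if $P\psi=-\psi$.

**Theorem 9.** *Stabilizer exclusion has a one-message, zero-error quantum protocol without entanglement whose information cost is at most 1. Every interactive protocol that sends $q$ qubits and uses shared randomness but no entanglement has worst-case success probability at most $\frac12+O(4^q2^{-m/8})$. In particular, error $1/3$ requires $\Omega(n)$ qubits.*

*Proof.* Alice sends the state $(I+P)/2^m$. Bob measures in the eigenbasis of $L$ and reports the outcome, which always satisfies $P\psi=\psi$. The cost is $S(M|Y)-S(M|XY)\le m-(m-1)=1$. The lower bound follows from a fourth-moment estimate in Appendix E. ∎

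## VIII. Concluding remarks

Up to an additive constant, all Boolean functions have the same trade-off between quantum information and error. This gives a general source of infinite gaps at zero error. Quantum information complexity stays within a constant factor of its bounded-error value, up to an additive constant. Classical information complexity and exact quantum communication complexity can both jump from constant to linear.

Three questions remain. First, our proof of Theorem 3 places no bound on the number of rounds, and we do not know how many are needed for the gap in Theorem 6. Second, the proof reweights the input distribution, so it does not determine the trade-off for a fixed distribution. Third, the factor $1-2\sqrt{\epsilon(1-\epsilon)}$ comes from distinguishing two states, and its replacement for functions with more outputs is open.

## Appendix A: Lemmas for Theorem 3

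**Proof of Lemma 1.** The players take a fresh workspace for $\Pi_0$, in its initial state $|\omega\rangle$, and proceed as follows.

1. Bob copies $c$ in the computational basis and sends the copy to Alice.
2. They run $\Pi_0$, with every local unitary controlled on that player's copy of $c$. Registers are passed according to the schedule for both values of $c$.
3. Bob applies a controlled-$Z$ gate between $c$ and the output qubit.
4. They run step 2 backwards.
5. Alice returns her copy of $c$, and Bob erases it.

If $c=1$, the output qubit after step 2 is exactly $|f(x,y)\rangle$. Step 3 therefore only multiplies the state by $(-1)^{cf(x,y)}$, and step 4 restores $|\omega\rangle$. This implements the query. By (F2), steps 1 and 5 cost at most $h(p)$ each.

Consider a message $M$ in step 2 or 4. The sender holds a copy of $c$, so the state of $M$, $R$, and the receiver's registers is block diagonal in the receiver's copy. The cost is therefore the average of the costs in the branches $c=0$ and $c=1$, with weights $1-p$ and $p$.

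In the branch $c=0$, the workspace is still $|\omega\rangle$ and is in a product state with everything else. The cost is zero.

In the branch $c=1$, let $\mu'$ be the conditional distribution of the inputs. Let $A'$ and $B'$ be the players' registers other than the inputs and the fresh workspace. The normalized state has the form

$$\sum_{x,y}\sqrt{\mu'(x,y)}\,|x\rangle|y\rangle\,|xy\rangle_R\,|\chi_{xy}\rangle_{A'B'}\,|\omega_{xy}\rangle .$$

Here $|\omega_{xy}\rangle$ is the workspace state of $\Pi_0$ on input $(x,y)$ at the corresponding message. This form also holds in step 4, with the sign $(-1)^{f(x,y)}$ absorbed into the unit vector $|\chi_{xy}\rangle$.

Let $B$ denote Bob's registers in $\Pi_0$ at that message, including his input. By (F1), the cost in this branch is $I(M:R|BB')$, whichever way $M$ travels. The chain rule and strong subadditivity give

$$I(M:R|BB')\le I(M:RA'B'|B).$$

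The map $|xy\rangle\mapsto|xy\rangle|\chi_{xy}\rangle$ is an isometry. Hence the right side is exactly the cost of the corresponding message of $\Pi_0$ under $\mu'$.

The distribution $\mu'$ is the same for all these messages and is supported on allowed inputs. Steps 2 and 4 together therefore cost at most $2p\,Q_{IC}^{\mu'}(\Pi_0)\le2p\,Q_{IC}(\Pi_0)$. ∎

**Proof of Lemma 2.** Let $g$ be the output qubit of the first protocol. From now on Bob uses it only as a control. Put $b=f(x,y)\oplus g$. On a fixed input, $b=1$ has some probability $\eta\le\epsilon$.

Bob adds a three-dimensional probe in a fixed real state. For a real unit vector $u$, a *step along $u$* has four parts.

1. Bob flips a fresh qubit $c$, initially $|0\rangle$, conditioned on the projector $|u\rangle\langle u|$ of the probe.
2. He makes a query.
3. He applies the phase $(-1)^{cg}$ locally.
4. He undoes the first operation.

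The net effect on the probe is $(I-2|u\rangle\langle u|)^b$. After any fixed sequence of steps, the probe is therefore in a real state $\psi_b$ that depends only on $b$.

Put $\Delta=1-\langle\psi_0|\psi_1\rangle$ and $a_b=\langle u|\psi_b\rangle$. A step along $u$ increases $\Delta$ by $2a_0a_1$, and its query has weight $(1-\eta)a_0^2+\eta a_1^2$.

Initially $\psi_0=\psi_1$. Let $\tau=(1+\kappa)^{-J}$, and choose the first step with $a_0=a_1=\sqrt{\tau/2}$. It has weight $\tau/2$ and produces $\Delta=\tau$.

In each later step, with $0<\Delta<1$, choose $u$ so that

$$a_1=\sqrt{\Delta/2},\qquad a_0=\kappa a_1 .$$

To see that this is possible, let $s=1-\Delta$. The vector in the span of $\psi_0,\psi_1$ with these inner products has squared norm

$$\frac{a_0^2+a_1^2-2sa_0a_1}{1-s^2}\le\frac{\Delta}{1-s^2}=\frac1{1+s}\le1,$$

where we used $\kappa\le1$. Adding a component in the third dimension makes it a unit vector.

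This step replaces $\Delta$ by $(1+\kappa)\Delta$. Since $a_0\le a_1$ and $\eta\le\epsilon$, its weight is at most

$$\big((1-\epsilon)\kappa^2+\epsilon\big)\frac\Delta2=\epsilon\Delta .$$

Thus $J$ such steps have weights at most $p_J,\dots,p_1$, and they end with $\Delta=1$. The states $\psi_0$ and $\psi_1$ are now orthogonal. Bob reads $b$ from the probe and outputs $g\oplus b=f(x,y)$. ∎

## Appendix B: Detailed proof of Lemma 5

Append Bob's output to the transcript. This raises the information cost by at most one bit. The probability $p(\pi|x,y)$ of a transcript is a function of $(\pi,x)$ times a function of $(\pi,y)$, so

$$p(\pi|x',y)\,p(\pi|x,y')=p(\pi|x,y)\,p(\pi|x',y'). \tag{B1}$$

Write $\mu=\mu_1$, and let $p(\pi|x)$ and $p(\pi|y)$ be the conditional probabilities under $\mu$. Define two distributions on tuples $(x,y,x',y',\pi)$:

$$\mathbb P=\mu(x,y)\,p(\pi|x,y)\cdot\frac{\mu(x'|y)\,p(\pi|x',y)}{p(\pi|y)}\cdot\frac{\mu(y'|x)\,p(\pi|x,y')}{p(\pi|x)},$$

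$$\mathbb P'=\mu(x,y)\,\mu(x'|y)\,\mu(y'|x)\,p(\pi|x',y').$$

The two fractions in $\mathbb P$ sum to one over $x'$ and $y'$, respectively. So under $\mathbb P$, the triple $(x,y,\pi)$ is distributed as in a run on $\mu$. By Eq. (B1), on the support of $\mathbb P$ we have $\mathbb P'>0$ and

$$\frac{\mathbb P}{\mathbb P'}=\frac{p(\pi|x,y)}{p(\pi|y)}\cdot\frac{p(\pi|x,y)}{p(\pi|x)}.$$

The relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is therefore exactly $I(X:\Pi|Y)+I(Y:\Pi|X)$.

Under $\mathbb P$, the transcript outputs 1 with probability $\alpha'\ge\alpha$. Under $\mathbb P'$, the protocol is run on $(x',y')$, and the event that $x'=x$ or $y'=y$ has probability at most $2/D$. So it outputs 1 with probability $\beta'\le\beta+2/D$. By data processing, the relative entropy is at least

$$\alpha'\log\frac1{\beta'}-h(\alpha')\ge\alpha\log\frac1{\beta+2/D}-1 .$$

Subtracting the appended bit proves the lemma. ∎

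## Appendix C: Detailed proof of Theorem 7

**Quantum upper bound.** Consider protocols with public coins and no entanglement, in which all work qubits start in $|0\rangle$ and each message is one qubit. Let $w_t$ be the maximum over inputs of the probability that the $t$th message is $|1\rangle$, averaged over the coins. Define

$$\Lambda(\Pi)=\sum_t w_t^{3/4}.$$

Let $\Lambda_0<\infty$ be the infimum of $\Lambda$ over zero-error protocols for $\mathrm{PL}_n$.

Implement a query as in Appendix A, using a zero-error protocol $\Pi_0$ with fresh coins. Suppose that its weight is at most $p$ on every input. When $c=0$, every transmitted qubit is $|0\rangle$. The query therefore contributes at most $p^{3/4}(2\Lambda(\Pi_0)+2)$ to $\Lambda$.

Take $\epsilon=2^{-12}$. Repeating the 16-bit protocol a constant number of times achieves this error. Since $(1+\kappa)^{3/4}-1\ge\kappa/2\ge\sqrt\epsilon/2$, the weights in Eq. (2) satisfy

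$$\sum_{j\ge1}p_j^{3/4}=\frac{\epsilon^{3/4}}{(1+\kappa)^{3/4}-1}\le2\epsilon^{1/4}=\frac14 .$$

Lemma 2 also applies with public coins, because its weights are affine in the error probability $\eta$. Letting $J\to\infty$ and optimizing over $\Pi_0$ gives

$$\Lambda_0\le O(1)+\tfrac14(2\Lambda_0+2).$$

Hence $\Lambda_0\in O(1)$, uniformly in $n$.

Fix a zero-error protocol with $\Lambda\in O(1)$, and let $s$ be its number of messages. Run $k$ copies in parallel with independent coins, and put $\delta=k^{-1/3}$. For any fixed inputs, the $k$ qubits sent at step $t$ are independent. By Hoeffding's inequality, their Hamming weight exceeds $(w_t+\delta)k$ with probability at most $e^{-2\delta^2k}$.

At each step the sender tests whether the weight is within this bound. If it is, the sender encodes the message in at most $k\,h(\min\{w_t+\delta,\frac12\})+1$ qubits. Otherwise the sender transmits an arbitrary state of that length. By the gentle measurement lemma and the triangle inequality, the overall error is $O(se^{-\delta^2k})$, which tends to zero.

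The communication per instance tends to

$$\sum_t h(\min\{w_t,\tfrac12\})\in O\Big(\sum_t w_t^{3/4}\Big)=O(1).$$

Finally, Newman's sampling argument [23] removes the public coins. It adds $O(\log(kn))$ bits and at most $1/10$ to the error.

**Classical lower bound.** We use the embedding of Ref. [24], together with a first-error argument in the spirit of Ref. [25].

Take a protocol for $\mathrm{PL}_n^k$ with error $1/3$ and communication $C$. Let $M$ be its transcript, including public coins, and let $Z$ be its output. Draw $T\in\{0,1\}^k$ uniformly, and draw the pairs $(X_i,Y_i)$ independently from $\mu_{T_i}$. The correct output is $T$.

Define a single-instance protocol $\Pi_i$ as follows.

1. The players place their inputs in position $i$.
2. They publicly sample $X_{<i}$, $Y_{>i}$, and all $T_j$ with $j\ne i$.
3. Alice privately samples $X_{>i}$ and Bob privately samples $Y_{<i}$, from the appropriate conditional distributions.
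4. They run the protocol. Bob outputs 1 if $Z_{<i}=T_{<i}$ and $Z_i=1$.

Under $\mu_1$, this outputs 1 with probability at least $2/3$. Under $\mu_0$, it outputs 1 with probability at most twice the probability that the first error of $Z$ is at position $i$. These latter bounds sum to at most $2/3$.

The coordinates are independent given $T$, so

$$I(X_i:M|X_{<i}Y_{\ge i}T)\le I(X_i:MY_{<i}|X_{<i}Y_{\ge i}T)=I(X_i:M|X_{<i}YT).$$

The right sides sum to $I(X:M|YT)\le C$. The same argument in the reverse order gives $\sum_iI(Y_i:M|X_{\le i}Y_{>i}T)\le C$. Conditioning on $T_i=1$ at most doubles the $i$th term of each sum. Hence

$$\sum_iC^{\mu_1}_{IC}(\Pi_i)\le4C.$$

Choose $i$ uniformly with public coins and apply Lemma 5:

$$\frac{4C}k\ge\frac23\log\frac1{1/k+2/D}-2 .$$

As $k\to\infty$, the right side tends to $\frac23(n/4+3)-2=n/6$. ∎

## Appendix D: Lower bounds in Theorem 8

For each nontrivial additive character $\chi$ of $\mathbb F_K$, the $K^6\times K^6$ matrix $\chi(x\cdot y)$ has orthogonal rows and operator norm $K^3$. Consequently the matrix

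$$E_z(x,y)=\mathbf 1[x\cdot y=z]-\frac1K=\frac1K\sum_{\chi\ne1}\overline{\chi(z)}\,\chi(x\cdot y)$$

has operator norm at most $K^3$.

**Communication.** Let $P_z(x,y)$ be the probability that a $q$-qubit entanglement-assisted protocol outputs $z$. Linial and Shraibman [26] showed that the acceptance probabilities of such a protocol factor as

$$P_z(x,y)=\langle u_x,v_y\rangle,\qquad \max_x\|u_x\|\max_y\|v_y\|\le\Gamma=2^{O(q+1)}.$$

It follows that $\big|\sum_{x,y}P_z(x,y)E_z(x,y)\big|\le\Gamma K^6\cdot K^3$. On uniform inputs,

$$\Big|\Pr[\text{error}]-\frac1K\Big|=K^{-12}\Big|\sum_z\sum_{x,y}P_z(x,y)E_z(x,y)\Big|\le\frac\Gamma{K^2}.$$

Error at most $1/(2K)$ therefore forces $\Gamma\ge K/2$, so $q\in\Omega(n)$.

**Classical information.** Use uniform inputs and append the output $z$ to the transcript, at a cost of at most $m$ bits. The inputs consistent with a transcript form a rectangle $A\times B$. Zero error means that $x\cdot y\ne z$ throughout this rectangle. Thus

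$$\frac{|A||B|}K=\big|\mathbf 1_A^{\mathsf T}E_z\mathbf 1_B\big|\le K^3\sqrt{|A||B|},$$

which gives $|A||B|\le K^8$. The information cost with the output appended is at least $12m-\mathbb E\log(|A||B|)\ge4m$. Removing the output leaves at least $3m=n/2$. ∎

## Appendix E: Lower bound in Theorem 9

Assume $m\ge3$ and put $d=2^m$. Choose $L$ uniformly and then $P\in\pm L$ uniformly. It suffices to treat each value of the shared randomness separately. The success probability is $\frac12+\frac12\mathbb E\langle\psi|P|\psi\rangle$, where $\psi$ is Bob's output.

By the Yao-Kremer decomposition [19], the final state of a $q$-qubit protocol without entanglement has the form

$$\sum_{s\in\{0,1\}^q}|\alpha_s(P)\rangle|\beta_s(L)\rangle,$$

with all vectors of norm at most one. If Bob's final measurement is $\{N_\psi\}$, he outputs $\psi$ with probability $\sum_{s,s'}\langle\alpha_s|\alpha_{s'}\rangle\langle\beta_s|N_\psi|\beta_{s'}\rangle$. By Cauchy-Schwarz, $\sum_\psi|\langle\beta_s|N_\psi|\beta_{s'}\rangle|\le1$.

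For each pair $s,s'$, average over the sign of $P$ and separate Alice's factor into real and imaginary parts. Note that $|L|=d-1$, and that nonidentity Pauli operators outside $\pm L$ have expectation zero in every $\psi$. We obtain

$$\mathbb E\langle\psi|P|\psi\rangle\le\frac{2\cdot4^q}{d-1}\,\max_F\ \mathbb E_L\max_\psi|\langle\psi|F|\psi\rangle| . \tag{E1}$$

Here $F=\sum_Pr(P)P$ ranges over combinations of unsigned nonidentity Pauli operators with coefficients $r(P)\in[-1,1]$. The inner maximum is over the eigenbasis of $L$.

The diagonal part of $F$ in this basis is $\sum_{P\in L}r(P)P$. Hence

$$\sum_\psi\langle\psi|F|\psi\rangle^4=\sum_{P_1,P_2,P_3\in L}r(P_1)r(P_2)r(P_3)\operatorname{Tr}(P_1P_2P_3F). \tag{E2}$$

Each summand has modulus at most $d$.

Regard Pauli operators as vectors in $\mathbb F_2^{2m}$. There are at most $4d^2$ linearly dependent triples in $L$, and at most $4d^4$ altogether. The symplectic group acts transitively on independent commuting triples. So each such triple lies in $L$ with the same probability, namely

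$$\frac{(d-1)(d-2)(d-4)}{(d^2-1)(d^2/2-2)(d^2/4-4)}\le\frac8{d^3}.$$

Let $\Sigma$ be the sum of the summand in Eq. (E2) over *all* pairwise commuting triples. Separating the dependent triples gives

$$\mathbb E_L\sum_\psi\langle\psi|F|\psi\rangle^4\le4d^3+\frac8{d^3}\big(|\Sigma|+4d^5\big). \tag{E3}$$

For fixed $P_3$, let $A_{P_3}$ be the sum of $r(P)P$ over those $P$ that commute with $P_3$. Anticommuting pairs cancel in $A_{P_3}^2$, so

$$\Sigma=\sum_{P_3}r(P_3)\operatorname{Tr}(A_{P_3}^2P_3F).$$

We have $\operatorname{Tr}A_{P_3}^2\le d^3$ and $\|F\|\le(\operatorname{Tr}F^2)^{1/2}\le d^{3/2}$. Therefore $|\Sigma|\le d^{13/2}$, and the right side of Eq. (E3) is $O(d^{7/2})$.

By Jensen's inequality, $\mathbb E_L\max_\psi|\langle\psi|F|\psi\rangle|\in O(d^{7/8})$. Equation (E1) now bounds the advantage over $1/2$ by $O(4^qd^{-1/8})$. ∎
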